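\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ball}{\mathcal B}
\newcommand{\bB}{\mathbf B}
\newcommand{\bP}{\mathbf P}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\begin{document}
\title{Dense Planar Swarms Flock at High Gain for Every Directional Confidence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
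Under an isotropic confidence gate, two groups whose velocities differ by more than the confidence bound never interact, whatever the population or the gain. This paper proves that the obstruction can be overcome when radial and tangential relative velocities are gated separately, as in Jond's directional Cucker--Smale model. In the plane, fix any positive confidence bounds and any bound on the initial speeds. A swarm that fills a smooth domain finely enough and has a large enough gain then flocks exponentially from all initial velocities within that bound. The required resolution and gain do not depend on the number $n$ of agents, and no excitation hypothesis is made. For random planar positions and a gain polynomial in $n$, flocking holds with high probability up to a root-mean-square spread of order $(n/\log n)^{1/14}$ times the confidence bound; the existing criterion allows $n^{-1/2}$. In higher dimensions, fine filling and high gain approximately align all but an arbitrarily small fraction of the agents over a long time window, and permanently if the distance kernel is constant. The planar proofs rest on a Korn-type inequality that survives the closing of gates and on a speed bound that replaces the missing maximum principle.
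\end{abstract}

\section{Introduction}
In the Cucker--Smale (CS) model, strong enough coupling aligns any given initial velocities~\cite{cs,haliu}. Bounded confidence~\cite{hk} destroys this property. When the confidence bound is small compared with the initial disagreement, a population can split into groups that ignore one another. The transition between consensus and polarization is a central feature of such models~\cite{lorenz}, and for the Deffuant model on $\mathbb Z$ it provably occurs at a positive bound~\cite{lanchier}. In a CS system with an isotropic gate, two camps separated by more than the bound stay apart for every population size and every gain.

Jond~\cite{jond} proposed to gate the radial and tangential parts of each relative velocity separately, and observed in simulation that this can reunite camps that an isotropic gate leaves divided. The theory in~\cite{jond} does not reach that regime. Its general theorems assume persistent excitation (PE) or a spectral gap along the unknown trajectory. Its criterion on initial data requires a root-mean-square (RMS) velocity spread below $\epsilon/\sqrt{2n}$, where $\epsilon$ is the smaller confidence bound, so that no gate ever closes. The contraction theorem for the companion Vicsek model~\cite{jondv} is likewise a small-spread result. Finding geometric conditions under which the two channels complement each other is the main problem left open in~\cite{jond}.

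Results on matrix-weighted consensus~\cite{trinh,pan} and on flocking with communication failures~\cite{bonnet} take connectivity or excitation as a hypothesis. Shu and Tadmor~\cite{shu} treat CS systems with positive-definite matrix kernels. The closest strategy to ours is that of Morales, Peszek, and Tadmor~\cite{mpt} for scalar kernels of short spatial range. They obtain coercivity from a chain of populated balls, pass from mean-square to uniform decay, and use a high gain to preserve the geometry. We follow that outline. In their setting, however, the weights do not depend on the velocities, and a maximum principle is available. Both properties fail here. Nonlocal Korn inequalities~\cite{scott,hmms} also control a vector field by its projected differences, but their integrands grow with the difference. A confidence gate discards precisely the large differences.

The mechanism we exploit is elementary. However large a relative velocity is, its radial part is small when the line of sight is nearly perpendicular to it, and its tangential part is small when the line of sight is nearly parallel to it. In the plane, any region seen under more than a right angle contains one of these directions. An aligned disc of agents therefore interacts with every dissenting agent nearby. Two difficulties remain. The velocities have no spatial regularity, so an aligned disc must first be found. Moreover, matrix weights can transfer energy to a few agents, which might become too fast to be recaptured.

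Our main result, Theorem~\ref{thm:main}, states that for any ratio of initial speed to confidence bound, a planar swarm with sufficiently fine filling and sufficiently high gain flocks exponentially, with thresholds independent of $n$. It applies to every arrangement of the initial velocities, and it yields PE as a conclusion. Theorem~\ref{thm:korn} supplies the coercivity, and Lemma~\ref{lem:speed} controls the fast agents. Theorem~\ref{thm:energy} needs only an RMS bound and gives polynomial thresholds that depend on $n$. Theorem~\ref{thm:giant} treats every dimension $d\ge2$ with a weaker conclusion: approximate alignment of most agents, on a finite window unless the distance kernel is constant. Our constants are large, and the results do not certify the ten-agent simulation in~\cite{jond}.

\section{Directional Cucker--Smale Model}
Agent $i\in\{1,\dots,n\}$ has position $\bp_i\in\R^d$ and velocity $\bv_i\in\R^d$. Write $\bw_{ij}=\bv_j-\bv_i$, let $\be_{ij}$ be the unit vector along $\bp_j-\bp_i$, and set $\bP^r_{ij}=\be_{ij}\be_{ij}^{\mathsf T}$ and $\bP^t_{ij}=\mathbf I-\bP^r_{ij}$. We call $\bP^r_{ij}\bw$ and $\bP^t_{ij}\bw$ the two \emph{components} of a vector $\bw$ for this line of sight. The dynamics are
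\begin{gather}
\dot\bp_i=\bv_i,\qquad
\dot\bv_i=\frac\kappa n\sum_j\phi(\norm{\bp_j-\bp_i})\bB_{ij}\bw_{ij},
\label{eq:model}\\
\bB_{ij}=\sum_{a\in\{r,t\}}h_{\epsilon_a}(\norm{\bP^a_{ij}\bw_{ij}})\bP^a_{ij},
\end{gather}
where $h_\epsilon(s)=(1-s^2/\epsilon^2)_+^2$, $\phi(s)=(1+s^2)^{-\beta}$, $\beta\ge0$, and $\epsilon_r,\epsilon_t,\kappa>0$. The model of~\cite{jond} has gain $\kappa=1$. Any other gain reduces to that case by rescaling time and dividing velocities and confidence bounds by $\kappa$. The \emph{tied} law uses $\bB_{ij}=h_\epsilon(\norm{\bw_{ij}})\mathbf I$ instead.

When $\bp_i=\bp_j$, we take $\be_{ij}$ to be a fixed unit vector. A solution is a locally absolutely continuous curve that satisfies~\eqref{eq:model} almost everywhere. Global solutions exist. Indeed, the accelerations are bounded, so a global Filippov solution exists~\cite{filippov}. At almost every time with $\bp_i=\bp_j$ one has $\bw_{ij}=\mathbf0$, and the pair force is continuous at such states, so this curve is a solution in our sense. All results hold for every solution, with or without collisions.

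The mean velocity $\bar\bv$ is conserved because $\bB_{ij}=\bB_{ji}$. A solution \emph{flocks exponentially} if $\max_i\norm{\bv_i-\bar\bv}$ decays exponentially; all relative positions then converge. For a swarm of spatial size $\ell$, define
\begin{gather*}
\epsilon=\min\{\epsilon_r,\epsilon_t\},\qquad
\theta=\max\{\epsilon_r,\epsilon_t\}/\epsilon,\\
\Lambda=1/\phi(4\ell),\qquad
\Gamma=\kappa\ell\phi(4\ell)/\epsilon .
\end{gather*}
Put $\bx_i=(\bp_i-t\bar\bv)/\ell$, replace $\bv_i$ by $(\bv_i-\bar\bv)/\epsilon$, and measure time in units of $1/(\kappa\phi(4\ell))$. The system becomes
\begin{equation}
\dot\bx_i=\frac{\bv_i}{\Gamma},\qquad
\dot\bv_i=\frac1n\sum_jk_{ij}\bB_{ij}\bw_{ij},
\label{eq:normal}
\end{equation}
with zero mean velocity and confidence bounds in $[1,\theta]$. The weights satisfy $0<k_{ij}=k_{ji}\le\Lambda$, and $k_{ij}\ge1$ whenever $\norm{\bx_i-\bx_j}\le4$. We use these units unless stated otherwise. Thus a speed $V$ means $V$ times the smaller confidence bound, and $\Gamma$ is the dimensionless gain.

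We write $\av f=n^{-1}\sum_if_i$. The \emph{mass} $\mu(S)$ of a set of agents is $\#S/n$, and the mass of a region is that of the agents in it. Lebesgue measure is $|\cdot|$. For an open ball $\ball=\ball(\bz,s)$, the closed concentric ball of radius $5s/4$ is $\ball^+$.

Fix $A\ge1$ and a subset of the unit ball of the form $\Omega=\bigcup_{\bz\in Z}\ball(\bz,r_0)$, with $Z$ nonempty, compact, and connected. Every bounded connected $C^2$ domain has this form after scaling. Positions are \emph{$\eta$-filling} if
\begin{equation}
A^{-1}|R\cap\Omega|-\eta\le\mu(R)\le A|R\cap\Omega|+\eta
\label{eq:fill}
\end{equation}
for every rectangular box $R$ of any orientation. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$, $\Omega$, and $A$.

\section{Theoretical Analysis}

\subsection{Filling and Dissipation}

\begin{assumption}\label{ass:fill}
The initial positions $\bx_i(0)=\bp_i(0)/\ell$ lie in $\Omega$ and are $\eta$-filling.
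\end{assumption}

The points of a cubic lattice in a ball satisfy this assumption with $\eta=O(n^{-1/d})$ for a suitable $A$. Random points also qualify.

\begin{lemma}\label{lem:fill}
(i) If all but a mass $\zeta$ of the agents of an $\eta$-filling configuration move by at most $\zeta$, the new configuration is $(\eta+C\zeta)$-filling.

(ii) Let $n\ge2$ positions be drawn independently from a density on $\Omega$ with values in $[2/A,A/2]$. With probability at least $1-1/n$, they are $(Cn^{-1}\log n)$-filling.
\end{lemma}

\begin{proof}
Moving each face of a box $R$ by $\zeta$ changes $|R\cap\Omega|$ by at most $C\zeta$, which gives (i). For (ii), discretize the orientation and the face positions with mesh $1/n$. This gives at most $n^C$ boxes such that, within $\Omega$, every box lies between two of them whose volumes differ by at most $C/n$. For a box of probability $p$, Bernstein's inequality bounds the probability of $|\mu(R)-p|>p/2+s$ by $2e^{-cns}$. Take $s=Cn^{-1}\log n$ and apply a union bound.
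\end{proof}

Define
\begin{gather*}
E=\av{\norm{\bv}^2},\qquad q_{ij}=\bw_{ij}^{\mathsf T}\bB_{ij}\bw_{ij},\\
Q_i=\frac1n\sum_jq_{ij},\qquad Q=\frac1n\sum_iQ_i .
\end{gather*}
Symmetrizing in $i,j$ gives the dissipation identity of~\cite{jond},
\begin{equation}
\dot E=-D,\qquad D=\frac1{n^2}\sum_{i,j}k_{ij}q_{ij}.
\label{eq:diss}
\end{equation}
In particular, $\dot E\le-Q$ while the swarm has diameter at most $4$. Both gates are at least $1/2$ on $[0,1/2]$, so
\begin{equation}
q_{ij}\ge\frac12\sum_{a\in\{r,t\}}\norm{\bP^a_{ij}\bw_{ij}}^2\,
\ind_{\norm{\bP^a_{ij}\bw_{ij}}\le1/2}.
\label{eq:open}
\end{equation}
Hence $q_{ij}\ge\norm{\bw_{ij}}^2/2$ if $\norm{\bw_{ij}}\le1/2$. We also have $0\preceq\bB_{ij}\preceq\mathbf I$ and
\begin{equation}
\norm{\bB_{ij}\bw_{ij}}\le\theta,\qquad
\norm{\mathbf I-\bB_{ij}}\le2\norm{\bw_{ij}}^2 .
\label{eq:force}
\end{equation}

\subsection{Complementary Activation}

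\begin{lemma}\label{lem:cross}
Let $\ball=\ball(\bz,s)\subset\R^2$, $\by\in\ball^+$, and $\norm\bw\ge1/4$. There is a rectangle $R\subset\ball\setminus\{\by\}$ of area at least $s^2/(1600\norm\bw)$ with the following property. For each $\bx\in R$, one component of $\bw$ for the line of sight $\bx-\by$ has norm in $[1/33,1/8]$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $\mathbf f_1,\mathbf f_2$, with one vector parallel to $\bw$, such that $\bz-\by=a_1\mathbf f_1+a_2\mathbf f_2$ and $a_1\ge a_2\ge0$. Then $a_1\le5s/4$ and $a_2\le5s/(4\sqrt2)<0.9s$. Put $L=a_1+s/10$ and $\lambda=L/(16\norm\bw)\le L/4$. Let $R$ consist of the points $\by+y_1\mathbf f_1+y_2\mathbf f_2$ with
\[
L\le y_1\le L+s/10,\qquad \lambda\le y_2\le2\lambda .
\]
Its area is $s\lambda/10\ge s^2/(1600\norm\bw)$. On $R$ we have $|y_1-a_1|\le0.2s$ and $0<y_2\le L/2<0.9s$, so $|y_2-a_2|\le0.9s$. Hence $R\subset\ball$.

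Take the tangential component if $\mathbf f_1\parallel\bw$, and the radial component otherwise. Its norm is $\norm\bw y_2/(y_1^2+y_2^2)^{1/2}$. The numerator lies in $[L/16,L/8]$ and the denominator in $[L,\sqrt{17}L/2]$. The claim follows from $8\sqrt{17}<33$.
\end{proof}

Fix $b=1/100$. Suppose that $\norm{\bv_j-\bu}\le b$ and that a component of $\bv_i-\bu$ for the line of sight $\be_{ij}$ has norm in $[1/33,1/8]$. The same component of $\bw_{ij}$ then has norm in $[1/50,1/2]$, and~\eqref{eq:open} gives
\begin{equation}
q_{ij}\ge1/5000.
\label{eq:hit}
\end{equation}
Now let the positions be planar and $\eta$-filling, let $\ball\subset\Omega$ have radius $s$, and suppose $\bx_i\in\ball^+$ and $\norm{\bv_i-\bu}\ge1/4$. Counting the agents in the rectangle of Lemma~\ref{lem:cross} yields
\begin{multline}
5000\,Q_i\ge\frac{s^2}{1600A\norm{\bv_i-\bu}}-\eta\\
-\mu\{j:\bx_j\in\ball,\ \norm{\bv_j-\bu}>b\}.
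\label{eq:window}
\end{multline}

\subsection{Coercivity Despite Closed Gates}

Let $g(s)=\min\{s^2,1/s\}$, with $g(0)=0$. For $V,M\ge1$ put
\[
\eta_*=c_*\min\{V^{-14},M^{-1}\},
\]
where $c_*>0$ is fixed by the next theorem. A planar state is \emph{$(V,M)$-admissible} if its positions are $\eta_*$-filling and lie within distance $r_0/8$ of $\Omega$, and if
\[
\av\bv=\mathbf0,\qquad E\le V^2,\qquad \max_i\norm{\bv_i}\le M .
\]
All weights $k_{ij}$ of an admissible state are at least $1$.

\begin{theorem}\label{thm:korn}
Let $d=2$. There are $c_*,C>0$, depending only on $\Omega$ and $A$, such that every $(V,M)$-admissible state satisfies
\begin{equation}
\av{g(\norm{\bv-\bu})}\le CV^{16}Q
\label{eq:korn}
\end{equation}
for some $\bu\in\R^2$ with $\norm\bu\le1$.
\end{theorem}

\begin{proof}
Let $K$ be a large constant, depending only on $\Omega$ and $A$. In the steps below, $c$ and $C$ are independent of $K$. Set $c_*=K^{-8}$ and
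\[
H=KV^2,\qquad \tau=\frac1{KH^7},\qquad \sigma=\frac1{3200AH^3}.
\]
Then $\eta_*\le\tau$ and $\eta_*\le1/(KM)$. If $Q>K^{-2}H^{-8}$, the theorem holds with $\bu=\mathbf0$ and constant $K^{10}$, since $g\le1$. Assume therefore that $Q\le K^{-2}H^{-8}$.

\emph{Step 1: A reference velocity.}
The numbers $f_i=\norm{\bv_i}^2/V^2+K^2H^8Q_i$ satisfy $\av f\le2$. We use the weak-type inequality for the centered maximal function of an arbitrary Radon measure~\cite[Thm.~2.19]{mattila}. It states that the agents $i$ for which the mean of $f$ over some disc centered at $\bx_i$ exceeds $L$ have mass at most $C\av f/L$. Also, the agents with $\norm{\bv_i}>LV$ have mass at most $L^{-2}$.

Fix $\bz_0\in Z$. By~\eqref{eq:fill}, the disc $\ball(\bz_0,r_0/2)$ has mass at least $c$. Choose the constant $L$ so that half of this mass survives the removal of both exceptional sets. The surviving velocities are covered by $CV^2$ discs of radius $b/8$. Hence there are a vector $\bu_0$ with $\norm{\bu_0}\le CV$ and a set $S$ of surviving agents in $\ball(\bz_0,r_0/2)$ such that
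\[
\mu(S)\ge cK/H,\qquad \norm{\bv_j-\bu_0}\le b/8\quad(j\in S).
\]

Write $m_i=\norm{\bv_i-\bu_0}$. Call agent $i$ \emph{regular} if $m_i\le H$ and $Q_i\le\tau$, and let $I$ be the set of the other agents. An agent in $I$ has $\norm{\bv_i}\ge H/2$ or $Q_i>\tau$, so $f_i\ge KH/4$. A disc of radius $r\ge\sigma$ has mass at most $4Ar^2+\eta_*\le Cr^2$. Consequently,
\begin{equation}
\mu\{i\in I:\bx_i\in\ball(\bx_j,r)\}\le\frac{Cr^2}{KH}
\quad(j\in S,\ r\ge\sigma).
\label{eq:irregular}
\end{equation}

\emph{Step 2: A small aligned disc.}
Choose at most $CH$ directions such that every unit vector is within $1/(100H)$ of one of them. For each direction, partition the plane into parallel strips of width $\sigma$. Call a strip light if its part of $S$ has mass less than $\sigma H^{-2}$. At most $C/\sigma$ strips per direction meet $\Omega$. The light strips therefore cover a part of $S$ of mass at most $C/H<\mu(S)$. Let $\bx_*$ be the position of an agent of $S$ that lies in no light strip.

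Put $\rho=1/(8AH^2)$. In any of the strips through $\bx_*$, the points within longitudinal distance $\rho$ of $\bx_*$ have mass at most $2A\rho\sigma+\eta_*\le\sigma H^{-2}/2$. The rest of that strip thus contains a mass at least $\sigma H^{-2}/2$ of agents $j\in S$. For these agents and any $\bx_i\in\ball(\bx_*,\sigma)$, the line of sight makes an angle at most $4\sigma/\rho=1/(100H)$ with the strip.

Let $i$ be a regular agent in $\ball(\bx_*,\sigma)$. Suppose $m_i\ge1/4$. Pick a unit vector $\be$ with $\be^{\mathsf T}(\bv_i-\bu_0)=1/16$, and use the strip whose direction is closest to $\be$. Since $m_i\le H$, the agents $j$ just described satisfy
\[
\Bigl|\,|\be_{ij}^{\mathsf T}(\bv_i-\bu_0)|-\tfrac1{16}\Bigr|\le\tfrac1{50}.
\]
By~\eqref{eq:hit}, $Q_i\ge c\sigma H^{-2}>\tau$, a contradiction. Suppose next that $b/4<m_i<1/4$. Then $b/8\le\norm{\bw_{ij}}\le1/2$ for all $j\in S$, so $Q_i\ge c\mu(S)>\tau$, again a contradiction. Thus $m_i\le b/4$ for every regular agent in $\ball(\bx_*,\sigma)$.

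\emph{Step 3: Propagation.}
We build a finite sequence of discs $\ball_k\subset\Omega$, starting from $\ball_0=\ball(\bx_*,\sigma)$. First multiply the radius repeatedly by $5/4$, stopping at $r_0/2$. Next slide the center to $\bz_0$ in four equal steps, and enlarge the radius to $r_0$ in four steps of ratio $2^{1/4}$. Finally move the center, in steps of length at most $r_0/4$, through all points of a fixed finite $r_0/8$-net of $Z$. This is possible because $Z$ is connected. The discs $\ball_k^+$ cover all agents, and the radii $s_k\ge\sigma$ satisfy
\[
\ball_{k+1}\subset\ball_k^+,\quad
\ball_k\subset\ball(\bx_*,Cs_k),\quad
\sum_k\frac\sigma{s_k}\le C .
\]
Put $b_0=b/4$ and $b_{k+1}=b_k+c\sigma/s_k$, with $c$ so small that every $b_k$ is at most $b/2$.

Assume that $m_j\le b_k$ for all regular agents in $\ball_k$, and let $i$ be a regular agent in $\ball_k^+$. By~\eqref{eq:irregular}, the mass of $I$ in $\ball_k$ is at most $Cs_k^2/(KH)$. The same bound holds for $\eta_*$. If $m_i\ge1/4$, then~\eqref{eq:window} gives
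\[
Q_i\ge\Bigl(c-\frac CK\Bigr)\frac{s_k^2}H>\tau .
\]
If $b_{k+1}<m_i<1/4$, compare $i$ with the regular agents in $\ball_k$, whose mass is at least $cs_k^2$. Then~\eqref{eq:open} gives
\[
Q_i\ge cs_k^2(b_{k+1}-b_k)^2\ge c\sigma^2>\tau .
\]
Both cases contradict regularity, so $m_i\le b_{k+1}$. By induction, every regular agent has $m_i\le b/2$. Moreover, \eqref{eq:irregular} with $r=3$ gives $\mu(I)\le C/(K^2V^2)$.

\emph{Step 4: The remaining agents.}
Let $\bu$ be the mean velocity of the regular agents. From now on write $m_i=\norm{\bv_i-\bu}$ and $\nu=\mu\{m_i>b\}$. Regular agents have $m_i\le b$, so $\nu\le C/(K^2V^2)$. Since $\av{m^2}\le CV^2$ and $\av\bv=\mathbf0$,
\[
\norm\bu\le\av m\le b+CV\sqrt\nu\le1 .
\]
In particular, $m_i\le2M$.

If $m_i<1/4$, apply~\eqref{eq:open} to the regular agents and use Jensen's inequality. This gives $Q_i\ge m_i^2/4$. If $m_i\ge1/4$, apply~\eqref{eq:window} with a disc of radius $r_0$. With $c_1=r_0^2/(6400A)$, this gives
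\[
5000\,Q_i\ge4c_1/m_i-\eta_*-\nu\ge3c_1/m_i-\nu .
\]
Hence $Q_i\ge cg(m_i)$ for all agents outside $F=\{i:m_i\nu>c_1\}$.

By Chebyshev's inequality, $\mu(F)\le CV^2\nu^2\le\nu/2$. On $F$ we have $g(m_i)\le\nu/c_1$. The set $\{m_i>b\}\setminus F$ has mass at least $\nu/2$, and on it $g(m_i)\ge\min\{b^2,\nu/c_1\}=\nu/c_1$. So $F$ contributes at most half of $\av{g(m)}$, and $\av{g(m)}\le CQ$.
\end{proof}

\begin{corollary}\label{cor:decay}
If a solution is $(V,M)$-admissible on $[0,T]$, then on that interval
\begin{equation}
E(t)\le V^2e^{-2\alpha t},\qquad \alpha=cV^{-16}M^{-3}.
\label{eq:decay}
\end{equation}
\end{corollary}

\begin{proof}
We have $g(s)\ge s^2/(2M)^3$ for $s\le2M$, and $\av{\norm{\bv-\bu}^2}\ge E$. Thus~\eqref{eq:korn} gives $Q\ge2\alpha E$, and~\eqref{eq:diss} applies.
\end{proof}

\subsection{Flocking From Bounded Energy}

\begin{theorem}\label{thm:energy}
Let $d=2$ and $V\ge1$. Suppose that Assumption~\ref{ass:fill} holds and that
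\begin{equation}
\eta\le c\min\Bigl\{\frac1{V^{14}},\frac1{V\sqrt n}\Bigr\},\qquad
\Gamma\ge CV^{34}n^{5/2},
\label{eq:poly}
\end{equation}
for suitable $c,C$ depending only on $\Omega$ and $A$. Then every solution with $E(0)\le V^2$ flocks exponentially.
\end{theorem}

\begin{proof}
Take $M=V\sqrt n$. By~\eqref{eq:diss}, $\norm{\bv_i}\le\sqrt{nE}\le M$ at all times. We may assume $\eta\le\eta_*/2$. By Lemma~\ref{lem:fill}(i), the state is admissible as long as no agent has moved farther than $\zeta=c\eta_*\le r_0/8$. During that time, Corollary~\ref{cor:decay} gives $\norm{\bv_i(t)}\le Me^{-\alpha t}$, and so
\[
\norm{\bx_i(t)-\bx_i(0)}\le\frac M{\alpha\Gamma}\le\frac{CV^{20}n^2}\Gamma .
\]
Since $\zeta\ge cV^{-14}n^{-1/2}$, condition~\eqref{eq:poly} makes this at most $\zeta/2$. By continuity no displacement ever reaches $\zeta$, and the decay holds for all time.
\end{proof}

\begin{corollary}\label{cor:random}
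Let $d=2$, $n\ge C$, and $\Gamma\ge n^5$, and draw the positions as in Lemma~\ref{lem:fill}(ii). With probability at least $1-1/n$, exponential flocking holds simultaneously for all initial velocities whose RMS spread, in the original units, is at most
\[
c\,\epsilon\,(n/\log n)^{1/14}.
\]
For $\kappa=1$ and $\beta<1/2$, the condition on $\Gamma$ holds for all sufficiently large $\ell$.
\end{corollary}

\begin{proof}
The choices $\eta=Cn^{-1}\log n$ and $V=c(n/\log n)^{1/14}$ satisfy~\eqref{eq:poly} for large $n$, since $34/14+5/2<5$. If $\beta<1/2$, then $\ell\phi(4\ell)\to\infty$ as $\ell\to\infty$.
\end{proof}

\subsection{Flocking Uniformly in the Population}

The dependence on $n$ in~\eqref{eq:poly} comes from allowing one agent to hold all the energy. Bounded initial speeds do not obviously prevent this, because a matrix-weighted force need not point toward the neighbor's velocity. We show that the energy cannot keep passing to ever higher speeds.

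\begin{lemma}\label{lem:speed}
For each $V\ge1$ there is $M\ge2V$, depending only on $V,\theta,\Lambda,\Omega,A$, with the following property. If a solution is $(V,M)$-admissible on $[0,T]$ and $\max_i\norm{\bv_i(0)}\le V$, then $\max_i\norm{\bv_i(t)}\le M/2$ on $[0,T]$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $V,\theta,\Lambda$, but not on $M$, $n$, or $T$. Write $s_i=\norm{\bv_i}$ and $\mu_L=\mu\{s_i>L\}$. By~\eqref{eq:diss}, $\int_0^TQ\,dt\le V^2$.

We first record two consequences of Theorem~\ref{thm:korn}:
\begin{equation}
\av{s^{-1}\ind_{s>2}}\le CQ,\qquad
\av{s^2\ind_{s\le2}}\le C(Q+\mu_2).
\label{eq:tails}
\end{equation}
To see them, let $m_i=\norm{\bv_i-\bu}$. If $s_i>2$, then $1<m_i\le3s_i/2$, which gives the first bound. If $s_i\le2$, then $m_i\le3$ and $m_i^2\le27g(m_i)$. Hence $\av{m^2\ind_{s\le2}}\le CQ$. The Cauchy--Schwarz inequality now gives $\norm\bu\le\av m\le C(\sqrt Q+\sqrt{\mu_2})$, and the second bound follows.

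Next, put $\psi(s)=\min\{s^2,s\}$. Then
\begin{equation}
\bv_i^{\mathsf T}\bB_{ij}\bw_{ij}
=\bv_j^{\mathsf T}\bB_{ij}\bw_{ij}-q_{ij}\le\theta\psi(s_j).
\label{eq:power}
\end{equation}
Indeed, $\bv_j^{\mathsf T}\bB_{ij}\bw_{ij}$ is at most $\theta s_j$ by~\eqref{eq:force}, and it is also at most $s_j\sqrt{q_{ij}}\le q_{ij}+s_j^2/4$.

For $L\ge2V$, consider the energy above level $L$, defined through $\Psi_L(\bv)=(\norm\bv-L)_+^2$. Its gradient is
\[
\nabla\Psi_L(\bv)=2(1-L/\norm\bv)_+\bv=2(\bv-\pi_L\bv),
\]
where $\pi_L$ is the projection onto the closed ball of radius $L$. In
\[
\frac d{dt}\av{\Psi_L}
=\frac1{n^2}\sum_{i,j}k_{ij}\nabla\Psi_L(\bv_i)^{\mathsf T}\bB_{ij}\bw_{ij},
\]
only agents with $s_i>L$ contribute. If $s_j\le L$, the term is at most $C\psi(s_j)$ by~\eqref{eq:power}. If $s_j>L$, the terms $(i,j)$ and $(j,i)$ add up to
\[
2k_{ij}\bigl[(\pi_L\bv_j-\pi_L\bv_i)^{\mathsf T}\bB_{ij}\bw_{ij}-q_{ij}\bigr]\le CL .
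\]
Together with the second bound in~\eqref{eq:tails}, this yields
\begin{equation}
\frac d{dt}\av{\Psi_L}\le C\mu_L\bigl(Q+\av{s\ind_{2<s\le L}}+L\mu_L\bigr).
\label{eq:flux}
\end{equation}

For any level $L$, let $Y_L=\max_{[0,T]}\av{(s-L)_+^2}$. Chebyshev's inequality gives $\mu\{s_i\ge r\}\le4Y_{L/2}/r^2$ for $r\ge L$. In particular $\mu_L\le4Y_{L/2}/L^2$. Counting each pair of agents above level $L$ from its slower member gives
\[
\mu_L^2\le8Y_{L/2}\av{s^{-2}\ind_{s>L}}.
\]
The right side of~\eqref{eq:flux} is therefore at most $CY_{L/2}\chi_L$, where
\[
\chi_L=\frac Q{L^2}+\frac{\av{s\ind_{2<s\le L}}}{L^2}+L\av{s^{-2}\ind_{s>L}}.
\]

Take the levels $L_l=2^lV$. Summing geometric series and using~\eqref{eq:tails}, we obtain
\[
\sum_{l\ge1}\chi_{L_l}\le CQ+C\av{s^{-1}\ind_{s>2}}\le CQ .
\]
Each $\av{\Psi_{L_l}}$ vanishes initially. Integrating in time thus gives $Y_{L_l}\le\gamma_lY_{L_{l-1}}$ with $\gamma_l\ge0$ and $\sum_{l\ge1}\gamma_l\le C$. Since $Y_{L_0}\le V^2$, the arithmetic--geometric mean inequality yields
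\begin{equation}
Y_{L_N}\le V^2(C/N)^N\qquad(N\ge1).
\label{eq:factorial}
\end{equation}
The right side does not involve $M$, and it decays faster than any power of $L_N$. Choose $N$ so large that it is at most $L_N^{-12}$, and set $L=L_N$ and $M=L^2$.

Finally, \eqref{eq:power} and~\eqref{eq:tails} give, for every agent,
\[
\frac d{dt}s_i^2\le C\av{\psi(s)}\le CL^2Q+C\av{s^2\ind_{s>2L}}.
\]
The last average is at most $\min\{4Y_L,E\}\le2L^{-6}\sqrt E$. By~\eqref{eq:decay}, $\int_0^T\sqrt E\,dt\le CM^3=CL^6$. Hence $s_i(t)^2\le CL^2=CM$. This is at most $M^2/4$ if $N$ was chosen large enough.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d=2$ and $V\ge1$. There are $\eta_0,\Gamma_0,C_0,\gamma>0$, depending only on $V,\theta,\Lambda,\Omega,A$ and not on $n$, with the following property. If Assumption~\ref{ass:fill} holds with $\eta\le\eta_0$ and if $\Gamma\ge\Gamma_0$, then every solution with $\max_i\norm{\bv_i(0)}\le V$ satisfies
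\begin{equation}
\norm{\bv_i(t)}\le C_0e^{-\gamma t},\qquad
\norm{\bx_i(t)-\bx_i(0)}\le\frac{C_0}{\gamma\Gamma}
\label{eq:main}
\end{equation}
for all $i$ and all $t\ge0$. In particular, it flocks exponentially.
\end{theorem}

\begin{proof}
Take $M$ from Lemma~\ref{lem:speed}, set $\eta_0=\eta_*/2$, and let $\zeta=c\eta_*$ be as in the proof of Theorem~\ref{thm:energy}. Consider an interval $[0,T]$ on which all speeds are at most $M$ and all displacements are at most $\zeta$. The solution is admissible there, so the speeds are in fact at most $M/2$.

The identity in~\eqref{eq:power} and $2\bv_j^{\mathsf T}\bB_{ij}\bw_{ij}\le\norm{\bv_j}^2+q_{ij}$ give
\[
\frac d{dt}\norm{\bv_i}^2\le\Lambda E-Q_i .
\]
If $\norm{\bv_i}\ge1/4$, apply~\eqref{eq:window} with $\bu=\mathbf0$ and a disc of radius $r_0$. The exceptional mass is at most $E/b^2$, so $Q_i\ge c/\norm{\bv_i}-CE$. If $\norm{\bv_i}<1/4$, apply~\eqref{eq:open} to the agents with $\norm{\bv_j}\le1/4$, whose mass is at least $1-16E$. Since $\norm{\bw_{ij}}^2\ge\norm{\bv_i}^2/2-\norm{\bv_j}^2$, this gives $Q_i\ge\norm{\bv_i}^2/4-E$. In both cases $Q_i\ge cM^{-3}\norm{\bv_i}^2-CE$. After decreasing the constant in $\alpha$ if necessary, \eqref{eq:decay} implies
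\[
\frac d{dt}\norm{\bv_i}^2\le-\alpha\norm{\bv_i}^2+C\Lambda V^2e^{-2\alpha t}.
\]
Hence~\eqref{eq:main} holds on $[0,T]$ with $C_0^2=V^2(1+C\Lambda/\alpha)$ and $\gamma=\alpha/2$. With $\Gamma_0=2C_0/(\gamma\zeta)$, the displacements are at most $\zeta/2$. By continuity, neither the speed bound $M$ nor the displacement bound $\zeta$ is ever reached, so $T$ is arbitrary.
\end{proof}

\begin{corollary}\label{cor:lattice}
In the original units, fix $d=2$, bounds $\epsilon_r,\epsilon_t>0$, and a speed $U>0$. In each of the following cases, every solution with $\max_i\norm{\bv_i(0)-\bar\bv}\le U$ flocks exponentially.

(i) The exponent $\beta\ge0$ and a disc are fixed, the agents occupy the points of a sufficiently fine square lattice in the disc, and $\kappa$ exceeds a threshold independent of the mesh.

(ii) We have $\beta=0$ and $\kappa=1$, and the agents occupy the points of $\mathbb Z^2$ in a sufficiently large disc.
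\end{corollary}

\begin{proof}
Let $\ell$ be the radius of the disc. In both cases $V=\max\{1,U/\epsilon\}$, $\theta$, and $\Lambda$ are fixed, while $\eta\to0$ and $\Gamma\to\infty$.
\end{proof}

\begin{remark}
Under Theorem~\ref{thm:energy} or~\ref{thm:main}, all speeds fall below $1/4$ by a time $T_*$ determined by the parameters. From then on $k_{ij}\bB_{ij}\succeq\mathbf I/2$. The PE condition of~\cite{jond} therefore holds for~\eqref{eq:normal} on every window of length $T_*+1$, with constant $1/2$. It is thus certified from the initial data.
\end{remark}

\subsection{Alignment of Most Agents in Any Dimension}

For $d\ge3$, a fast agent at the boundary may interact with a much smaller share of the swarm than~\eqref{eq:window} provides in the plane. We can still exclude polarization of a fixed fraction of the population. The starting point is a continuum rigidity statement.

\begin{lemma}\label{lem:rigid}
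Let $d\ge2$. Let $f$ be a probability measure on $\Omega\times\R^d$ with finite second velocity moment, whose position marginal has a density in $[1/A,A]$. Suppose that for $f\otimes f$-almost every pair, neither component of the relative velocity has norm in $(0,1/2)$. Then the velocity is $f$-almost everywhere constant.
\end{lemma}

\begin{proof}
Distinct points in the support of the velocity marginal are at least $1/2$ apart, so this support is countable. For each such point $\bu$, let $S_\bu\subset\Omega$ be the set where velocity $\bu$ occurs with positive density. Let $\mathcal K(\bw)$ be the open cone of lines of sight for which some component of $\bw$ has norm in $(0,1/2)$. By Fubini's theorem, for $\bu'\ne\bu$,
\begin{equation}
|S_\bu\cap(\by+\mathcal K(\bu'-\bu))|=0
\quad\text{for a.e. }\by\in S_{\bu'}.
\label{eq:cone}
\end{equation}
If $\norm\bw\ge1/2$, the radial condition alone shows that $\mathcal K(\bw)$ occupies a fraction at least $c/\norm\bw$ of each ball centered at its apex. So the points $\by$ in~\eqref{eq:cone} are not density points of $S_\bu$. The sets $S_\bu$ are therefore disjoint up to null sets, and $f$ is carried by the graph of a field $\bv\in L^2(\Omega)$.

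We find a ball on which $\bv$ is constant by a De Giorgi iteration. Take an $L^2$-Lebesgue point of $\bv$, with value $\bu$, and rescale a small ball around it to the unit ball. The integral $\omega$ of $\norm{\bv-\bu}^2$ over that ball can be made arbitrarily small. Let $\nu_k$ be the measure of $\{\bv\ne\bu\}$ in the concentric ball of radius $(1+2^{-k})/2$. Then $\nu_0\le4\omega$. For almost every $\by$ counted by $\nu_{k+1}$, apply~\eqref{eq:cone} inside $\ball(\by,2^{-k-2})$ to get
\[
1\le C2^{kd}\nu_k\norm{\bv(\by)-\bu}.
\]
Squaring and integrating gives $\nu_{k+1}\le C4^{kd}\omega\nu_k^2$. For small $\omega$, induction yields $\nu_k\le4^{-kd}\nu_0$. Hence $\bv=\bu$ almost everywhere on the ball of radius $1/2$.

Now suppose $\bv=\bu$ almost everywhere on a ball $\ball\subset\Omega$, and let $\by\in\ball^+\cap\Omega$ have $\bw=\bv(\by)-\bu\ne\mathbf0$. Apply Lemma~\ref{lem:cross} in a plane parallel to $\bw$ through $\by$ and the center of $\ball$. It shows that the open cone $\by+\mathcal K(\bw)$ meets $\ball$. By~\eqref{eq:cone}, such points $\by$ form a null set. So $\bv=\bu$ almost everywhere on $\ball^+\cap\Omega$. Since $\Omega$ is open and connected, sliding a small ball along paths finishes the proof.
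\end{proof}

\begin{theorem}\label{thm:giant}
Let $d\ge2$, $V\ge1$, and $0<\delta<1$. There are $\eta_0,\Gamma_0>0$, depending only on $d,V,\delta,\theta,\Lambda,\Omega,A$, with the following property. Suppose Assumption~\ref{ass:fill} holds with $\eta\le\eta_0$, and $\Gamma\ge\Gamma_0$. Then every solution with $E(0)\le V^2$ has a set $G$ of at least $(1-\delta)n$ agents such that
\[
\norm{\bv_i(t)}\le\delta\qquad(i\in G,\ \ \delta\Gamma\le t\le\Gamma/\delta).
\]
In the original units this window is $[\delta\ell/\epsilon,\ell/(\delta\epsilon)]$. If $\beta=0$, the bound holds for all $t\ge\delta\Gamma$.
\end{theorem}

\begin{proof}
Decreasing $\delta$ strengthens the claim, so assume $4\Lambda\delta^2\le1$. Choose $0<\delta'<\delta/(16\Lambda\theta)$ with $2V\sqrt{\delta'}\le\delta/2$.

We claim that there is $\xi>0$ with the following property. For every $\xi$-filling state with $\av\bv=\mathbf0$, $E\le V^2$, and $D\le\xi$, the set
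\[
G=\{i:\norm{\bx_i}<3/2,\ \norm{\bv_i}<\delta'\}
\]
has mass at least $1-\delta'$. Otherwise, take counterexamples with $\xi\to0$. Their empirical measures are tight by~\eqref{eq:fill} and the energy bound. A weak limit $f$ is carried by $\Omega\times\R^d$ and has position density in $[1/A,A]$, finite second moment, and zero mean velocity. For $s>0$, consider the pairs at distance in $(0,4)$ for which some component has norm in $(s,1/2)$. They form an open set whose empirical measure is at most $2\xi/s^2$ by~\eqref{eq:open}. This set is therefore $f\otimes f$-null. By Lemma~\ref{lem:rigid}, $f$ is carried by $\Omega\times\{\mathbf0\}$. Hence $\mu(G)\to1$, a contradiction.

By~\eqref{eq:diss}, there is a time $t_0\le V^2/\xi$ with $D(t_0)\le\xi$. The RMS displacement up to $t_0$ is at most $V^3/(\xi\Gamma)$. Take $\eta_0=\xi/2$ and $\Gamma_0$ large. Then $t_0\le\delta\Gamma$, and the positions at $t_0$ are $\xi$-filling by Chebyshev's inequality and Lemma~\ref{lem:fill}(i). Let $G$ be the set given by the claim at time $t_0$.

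Let $\Delta(t)$ be the velocity diameter of $G$, so $\Delta(t_0)<\delta/2$. Suppose that the spatial diameter of $G$ is at most $4$. For a pair $i,j\in G$ attaining $\Delta>0$, put $\mathbf a=(\bv_i-\bv_j)/\Delta$. Every $l\in G$ satisfies $\mathbf a^{\mathsf T}\bw_{il}\le0\le\mathbf a^{\mathsf T}\bw_{jl}$. Since the weights within $G$ are at least $1$,
\[
\mathbf a^{\mathsf T}(k_{il}\bw_{il}-k_{jl}\bw_{jl})\le-\Delta .
\]
Use~\eqref{eq:force} to bound both the deviation of the blocks from $\mathbf I$ and the forces from outside $G$. For almost every such time,
\[
\dot\Delta\le-\Delta/2+4\Lambda\Delta^3+2\Lambda\theta\delta'.
\]
The right side is negative at $\Delta=\delta/2$, so $\Delta$ stays at most $\delta/2$. The spatial diameter is then at most $3+\delta t/(2\Gamma)$, which is less than $4$ for $t\le\Gamma/\delta$. The estimate thus holds on the whole window. If $\beta=0$, all weights equal $1$ and no spatial condition is needed.

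Finally, the total momentum is zero, so the mean velocity of $G$ has norm at most $V\sqrt{\delta'}/(1-\delta')\le\delta/2$. Hence $\norm{\bv_i}\le\delta$ on $G$.
\end{proof}

\section{Explicit Examples}
The following examples, in the original units, show the role of the gating law and of the filling hypothesis.

\subsection{Tied and Single-Channel Laws}
Split the agents into two camps whose velocities differ by at least $\epsilon$. Under the tied law every force vanishes for all time, for any positions and any gain. Corollary~\ref{cor:lattice} shows that the directional law brings such camps to a common velocity once the swarm is dense enough and the gain is high enough.

Neither channel suffices alone. If the radial term is deleted, every dilation $\bv_i=\lambda\bp_i(0)$ with $\lambda>0$ is force-free and disperses. If the tangential term is deleted, the forces are central and reciprocal, so $\sum_i(\bp_i-\bar\bp)\wedge(\bv_i-\bar\bv)$ is conserved, where $\bar\bp$ is the centroid. Exponential flocking would send this quantity to zero. It is therefore impossible when the initial angular momentum is nonzero.

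\subsection{Limits Imposed by the Configuration}
Suppose all positions lie on a line and two camps move along it with relative speed at least $\epsilon_r$. Then the full directional law exerts no force, as in the collinear examples of~\cite{jond,jondv}. So a large population and a high gain are not enough without a geometric hypothesis.

The resolution must also depend on the spread. Let $d_{\min}>0$ be the smallest initial distance, and take $\bv_i=\epsilon_r\bp_i(0)/d_{\min}$. Under free motion every relative velocity stays radial, with norm at least $\epsilon_r$. This is therefore a solution for every gain, and it does not flock. For the random positions of Corollary~\ref{cor:random}, a union bound gives $d_{\min}\ge\ell/(n\log n)$ with probability tending to one. So when $\Gamma\ge n^5$, the largest RMS spread that guarantees flocking lies, with probability tending to one, between $c\epsilon(n/\log n)^{1/14}$ and $\epsilon_rn\log n$. Under the tied law, two nearly equal camps show that it never exceeds $\epsilon/2$.

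\section{Conclusion}
For a planar swarm, directional gating allows density and gain to compensate for arbitrarily small confidence bounds. Exponential flocking then holds for all initial velocities within a prescribed bound, uniformly in the population, and persistent excitation follows from the initial data. No such statement is true for the tied law.

Several questions remain. The exponent $1/14$ is unlikely to be sharp, and the thresholds produced by~\eqref{eq:factorial} are exponentially large in a power of $V$. Since Theorem~\ref{thm:main} depends on $\Lambda$, it does not cover swarms that grow at fixed spacing and fixed gain when $\beta>0$. For $d\ge3$, we have not shown that bounded initial speeds force every last agent to join the flock.

\end{document}
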